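# Exact recovery in the Stochastic Ising Block Model on and below the critical line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ye's Stochastic Ising Block Model, two communities must be recovered from samples of an Ising model on an unobserved block-model graph. Ye showed that a constant number $m^*$ of samples suffices when the repulsion $\alpha$ between non-neighbors exceeds $b\beta$. We ask what happens on the line $\alpha=b\beta$, and find a new critical value $\beta_c$. For $\beta<\beta_c$, $m^*$ samples still suffice. For $\beta\ge\beta_c$, the optimal success probability tends to exactly $1/2$ for every sample size from $m^*$ up to an explicit power $n^{\gamma_X+o(1)}$, where it jumps to $1$.

To prove this we also solve the case $\alpha<b\beta$, which Ye left open with a lower bound of order $\log^{1/4}n$. We determine the logarithm of the sample complexity to second order, as well as the optimal error below the threshold. In this regime the communities can be recovered from polynomially fewer samples than the graph.

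## I. Introduction

The Stochastic Ising Block Model (SIBM) of [Ye20] describes opinion polls in a society whose friendship network is hidden. A balanced partition $X$ generates a graph $G$, with edge probabilities $a\log(n)/n$ inside the communities and $b\log(n)/n$ between them. A poll is a sample of an Ising model in which neighbors attract with strength $\beta$ and non-neighbors repel with strength $\alpha\log(n)/n$. One sees $m$ polls and wants to find $X$.

Ye identified two regimes. For $\alpha>b\beta$ the samples are *polarized*: they lie near $\pm X$, and a constant number of them reveals $X$. For $\alpha<b\beta$ they show *consensus*: they lie near $\pm\mathbf 1_n$. For the second regime Ye proved that $O(\log^{1/4}n)$ samples are too few and asked for the true sample complexity.

The line $\alpha=b\beta$ is not treated in [Ye20], nor, to our knowledge, elsewhere. On it the four states $\pm X,\pm\mathbf 1_n$ have the same expected energy to leading order. One might expect a positive fraction of the samples to be polarized, so that recovery would stay cheap. We show instead that the graph selects one behavior for all samples. Below a critical value $\beta_c$, entropy selects polarization. From $\beta_c$ on, the selection is asymptotically a fair coin toss.

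To learn what losing this toss costs, we must understand consensus. There the information lies in the rare samples in which two given vertices dissent together. Such samples reveal the edges whose endpoints have a small enough degree sum. To find the communities, a vertex of maximum degree needs only its edges to ordinary vertices. To find the graph, one also needs the edges between two high-degree vertices, and this takes polynomially more samples. These results include the usual ferromagnet, $\alpha=0$.

**Related works:** The closest work is [Ye20], from which we take the model, the function $g$, the spectral localization of the samples, and the voting argument for polarized samples. Its one-sample threshold was extended to several communities in [ZYH21]. The Ising blockmodel of [BRS19] has no random graph, and the critical line studied for it in [LS20] is a different object, namely the boundary of the high-temperature phase. In [BJS26], four states coexist with deterministic weights in a ferromagnet on a block model. There the couplings are inversely proportional to the degree, and recovery is not considered. Random selection of a phase is known in disordered mean-field models [Kül97], and selection by entropy is known as order by disorder [VBCC80].

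Learning the graph of an Ising model has worst-case cost exponential in the weighted degree; see [SW12, STDR14] for lower bounds and [VMLC16, KM17] for algorithms. Those bounds do not give the exponents found here, and a lower bound for the graph does not bound the cost of finding the communities. Our algorithm follows a rough estimate by local majorities, as in [ABH16, MNS16]. Our main converse uses an exchangeable pair in the sense of [Ste86].

**Organization of the paper:** Section II states the results and Section III explains them. Sections IV–VIII contain the proofs, and Section IX lists what remains open. Estimates on the random graph are collected in the Appendix.

## II. Problem setup and main results

Fix $\beta>0$ and $a>b>0$ with $\sqrt a-\sqrt b>\sqrt2$. Write $L=\log n$ and $d=(a+b)/2$, and let $\Phi$ be the standard normal distribution function. We write "w.h.p." for "with probability $1-o(1)$".

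**Definition 1 (SIBM).** Let $n$ be even and $\alpha\ge0$. Choose $X$ uniformly among the vectors in $\{\pm1\}^n$ with sum zero, and put $V_\pm=\{i:X_i=\pm1\}$. Independently join each pair $i,j$, with probability $aL/n$ if $X_i=X_j$ and $bL/n$ otherwise. Call the graph $G$ and its adjacency matrix $A$. Given $G$, draw $m$ independent samples from
$$P_{\sigma|G}(\sigma)=\frac{e^{H_G(\sigma)}}{Z_G},\qquad H_G(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad J_{ij}=\beta'A_{ij}-\eta,$$
where $\eta=\alpha L/n$ and $\beta'=\beta+\eta$.

**Definition 2 (Recovery).** An estimator $\hat X$ may use the samples and the parameters. Its error $\operatorname{dist}(\hat X,\pm X)$ is the smaller of its Hamming distances to $X$ and $-X$. Let $p_n(m)$ be the maximum of $P(\hat X=\pm X)$ over all estimators.

**Main Problem:** *How does $p_n(m)$ behave when $\alpha=b\beta$? When the samples show consensus, can the communities be learned before the graph can?*

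Let
$$g(s)=\tfrac12(be^{2s}+ae^{-2s})-d+1,\qquad \beta_0=\tfrac14\log(a/b).$$
On $[0,\beta_0]$ the function $g$ decreases from $1$ to $1-(\sqrt a-\sqrt b)^2/2<0$. Define $\beta_c<\beta^*$ in this interval by
$$g(\beta_c)=\tfrac12,\qquad g(\beta^*)=0.$$
Ye's threshold is $m^*=2\lfloor\beta^*/\beta\rfloor+1$.

Let $I(x)=x\log(x/d)-x+d$, and define $d<x_{1/2}<x_1$ by $I(x_{1/2})=1/2$ and $I(x_1)=1$. Set
$$\gamma_0=4\beta d-4\alpha,\qquad \gamma_X=2\beta(d+x_1)-4\alpha,\qquad \gamma_G=4\beta x_{1/2}-4\alpha .$$
Strict convexity gives $I((d+x_1)/2)<1/2$, so $\gamma_0<\gamma_X<\gamma_G$. Finally, for an arbitrary fixed $\varepsilon\in(0,1)$, put
$$m_\pm=n^{\gamma_X}\exp\!\big(-2\beta(1\mp\varepsilon)\sqrt{dL\log L}\,\big).$$

**Theorem 1.** *Let $\alpha=b\beta$.*

1. *If $\lfloor\frac{m+1}2\rfloor\beta<\beta^*$, then $p_n(m)\to0$.*
2. *If $m^*\le m\le m_-$, then $p_n(m)\to1$ for $\beta<\beta_c$, and $p_n(m)\to\frac12$ for $\beta\ge\beta_c$.*
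3. *If $m\ge m_+$, then $p_n(m)\to1$.*

*The same holds in the following windows, for fixed $t\in\mathbb R$, with a different limit in part 2.*

- *If $\beta\ge\beta_c$ and $\alpha=b\beta+2t\beta\sqrt{b/(nL)}$, the limit is $\Phi(t)$.*
- *If $\beta<\beta_c$ and $\alpha=b\beta+2t\,n^{g(\beta)-1}/L$, the limit is $1$ for $t>-1$ and $0$ for $t<-1$.*

**Theorem 2.** *Fix $0\le\alpha<b\beta$.*

1. *$p_n(m)\to1$ if $m\ge m_+$, and $p_n(m)\to0$ if $m\le m_-$.*
2. *The graph $G$ can be recovered w.h.p. if $m\ge n^{\gamma_G+\varepsilon}$. If $m\le n^{\gamma_G-\varepsilon}$, every estimator of $G$ fails w.h.p., even when it is given $X$.*

**Theorem 3.** *Fix $0\le\alpha<b\beta$.*

1. *If, for fixed $z\in\mathbb R$,*
$$\log m=\gamma_0L-2\beta\sqrt{2dL\log L}+2\beta(z+o(1))\sqrt{dL},$$
*then the optimal error is $\big(\frac{1-\Phi(z)}2+o(1)\big)n$.*
2. *If $m=n^{2\beta(d+x)-4\alpha+o(1)}$ for fixed $x\in(d,x_1)$, then the optimal error is $n^{1-I(x)+o(1)}$.*

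*In both cases, one estimator achieves this error w.h.p., and every estimator has at least this error w.h.p.*

All positive results are attained in polynomial time. As an example, take $a=9$ and $b=1$. For $\alpha=\beta=1$, one sample gives success probability $\frac12+o(1)$, and $n^{22}$ samples do no better. For $\alpha=0$ and $\beta=1/20$, the three exponents are $\gamma_0=1$, $\gamma_X\approx1.35$ and $\gamma_G\approx1.48$.

## III. Sketch of the proof

Let $\mathcal N_i$ be the neighborhood of $i$, $D_i=|\mathcal N_i|$ its degree, and $M_i=\sum_{j\in\mathcal N_i}X_iX_j$ its margin.

### A. Where does $\beta_c$ come from?

On the critical line, $H_G(X)-H_G(\mathbf 1_n)$ is approximately a centered Gaussian of order $\sqrt{nL}$. Flips of single spins add about $\sum_ie^{-2\beta M_i}$ to the log-weight of the phase near $X$, and less to that of the phase near $\mathbf 1_n$. For $\beta<\beta^*$ this sum is about $n^{g(\beta)}$. It outweighs the Gaussian exactly when $g(\beta)>1/2$.

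### B. Which edges do consensus samples reveal?

Define
$$\Lambda(k)=e^{-2\beta k+2\alpha L},\qquad T=\frac{\log m+4\alpha L}{2\beta},\qquad T'=T-L^{1/4},$$
so that
$$m\Lambda(k)\Lambda(\ell)=e^{2\beta(T-k-\ell)}.\tag{1}$$
Vertex $i$ is in the minority with probability about $\Lambda(D_i)$. For two vertices these probabilities multiply, with an extra factor $e^{4\beta}$ if they are adjacent. By (1), we can therefore detect the edges with $D_i+D_j\le T'$. We call them *visible*.

Typical degrees are near $dL$, the largest degree is near $x_1L$, and the largest degree sum along an edge is near $2x_{1/2}L$. This explains the three exponents.

For the second-order term, note that $e^{\Theta(\sqrt L)}$ vertices have degree within $\sqrt L$ of the maximum. For all of them to have a visible edge, about a fraction $L^{-1/2}$ of their edges must be visible. That quantile of the degree distribution is about $dL-\sqrt{dL\log L}$.

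**Algorithm 1.** Let $N_i$ count the samples with $i$ in the minority, and let $N_{ij}$ count those with both $i$ and $j$ in the minority. Ties are broken by independent fair coins.

1. Let $\hat D_i$ be the integer nearest to $\Lambda^{-1}(N_i/m)$, with $\hat D_i=\infty$ if $N_i=0$. Form a graph $\hat G$, with adjacency matrix $\hat A$, by joining $i$ and $j$ when
$$\hat D_i+\hat D_j\le T'\quad\text{and}\quad N_{ij}\ge e^{2\beta}m\Lambda(\hat D_i)\Lambda(\hat D_j).$$
2. Let $W=\{i:\hat D_i\le T'/2\}$. Label $W$ by the signs of a top eigenvector of $(\hat A_{ij}-dL/n)_{i,j\in W}$. Then, $\lceil L\rceil$ times, simultaneously replace each label by the majority label of its $\hat G$-neighbors in $W$.
3. Give each $i\notin W$ the majority label of its $\hat G$-neighbors, all of which lie in $W$.

In the proofs $\alpha$ may depend on $n$, subject to $0\le\alpha\le b\beta+L^{-2}$. We assume $m\le n^{O(1)}$, since surplus samples can be discarded. The letters $c,C$ denote positive constants that may change from line to line.

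## IV. Samples are sparse perturbations of $\pm X$ or $\pm\mathbf 1_n$

Call $(X,G)$ *typical* if
$$\|A-E[A|X]\|\le C\sqrt L\tag{2}$$
and, for every $i$,
$$M_i\ge\delta L,\qquad (b+\delta)L\le D_i\le x_1L+\log L.\tag{3}$$
By Lemma 1 in the Appendix, this holds w.h.p. for suitable constants $C,\delta>0$. All estimates in this section are uniform over typical pairs.

For $\tau\in\{X,\mathbf 1_n\}$, flipping the spins of $\tau$ on a set $S$ multiplies its probability by
$$w_\tau(S)=\prod_{i\in S}\lambda_i^\tau\prod_{\{i,j\}\subseteq S}e^{4J_{ij}\tau_i\tau_j},\qquad \lambda_i^\tau=\exp\Big(-2\sum_{j\ne i}J_{ij}\tau_i\tau_j\Big).\tag{4}$$
Since degrees are $O(L)$,
$$\lambda_i^X=(1+o(1))e^{-2\beta M_i},\qquad \lambda_i^{\mathbf 1}=(1+o(1))\Lambda(D_i).$$
By (3), there is a constant $c_0\in(0,1/2)$ such that $\lambda_i^\tau\le n^{-3c_0}$ for all $i$ and both $\tau$. Put
$$n_1=\lfloor n^{1-c_0}\rfloor,\qquad Z_\tau=\sum_{|S|\le n_1}w_\tau(S)\ge1,$$
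and let $\nu_\tau=w_\tau/Z_\tau$ be the corresponding law on sets of size at most $n_1$.

**Proposition 1.** *For typical $(X,G)$:*

1. *A sample is within distance $n_1$ of one of $\pm X,\pm\mathbf 1_n$ with probability $1-O(e^{-n_1})$.*
2. *$\nu_\tau(U\subseteq S)=(1+o(1))w_\tau(U)$, uniformly over sets $U$ of size one or two.*
3. *$\log Z_\tau=(1+o(1))\sum_i\lambda_i^\tau$.*

*Proof.* **Part 1.** Let $u=\langle\sigma,\mathbf 1_n\rangle/n$, $v=\langle\sigma,X\rangle/n$ and $\kappa=\beta(a-b)/2$. By (2),
$$H_G(\sigma)=\frac{nL}2\big[\kappa(u^2+v^2)+(b\beta-\alpha)u^2\big]+O(n\sqrt L).$$
Since $|u|+|v|\le1$, we have $u^2+v^2\le\max(|u|,|v|)$. Let $r=nL^{-1/3}$. If $\sigma$ is farther than $r$ from all four states, then
$$H_G(\sigma)\le H_G(\mathbf 1_n)-\kappa nL^{2/3}+O(n\sqrt L).$$
These configurations have total probability at most $e^{-n}$.

Drop the subscript $\tau$. By (2), a set $R$ with $|R|\le r$ spans at most $aL|R|^2/n+C\sqrt L|R|=O(L^{2/3}|R|)$ edges. Also $\eta|R|^2=O(L^{2/3}|R|)$. If $U$ is disjoint from $R$ and $|U|\le2$, the pairs between $U$ and $R$ contribute at most $e^{8\beta'|R|}$ to (4). Hence
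$$w(U\cup R)\le w(U)\,n^{-2c_0|R|}.\tag{5}$$
Taking $U=\emptyset$ gives
$$\sum_{n_1-1\le|S|\le r}w(S)\le\sum_{k\ge n_1-1}(en/k)^kn^{-2c_0k}\le e^{-n_1},\tag{6}$$
which proves part 1.

**Part 2.** For $S\supseteq U$, let $U\cup R$ be the union of the components of $G[S]$ that meet $U$, where $R\cap U=\emptyset$. Let $S'=S\setminus(U\cup R)$. No edge joins $U\cup R$ to $S'$, and $\eta n_1=o(1)$. Thus
$$w(S)=(1+o(1))^{|R|+1}\,w(U\cup R)\,w(S').$$
There are at most $(CL)^{2k}$ possible sets $R$ of size $k$: after $U$ is contracted to a point, each is traced by a closed walk of length $2k$ from that point. By (5), the terms with $R\ne\emptyset$ contribute at most
$$2w(U)\sum_{k\ge1}(CL)^{2k}n^{-2c_0k}=o(w(U))$$
to $\nu(U\subseteq S)$. The terms with $R=\emptyset$ contribute
$$(1+o(1))\,w(U)\;\nu\Big(|S|\le n_1-|U|,\ S\text{ avoids }U\cup\bigcup_{i\in U}\mathcal N_i\Big).$$
In particular, $\nu(i\in S)\le2n^{-3c_0}$ for every $i$. By a union bound and (6), the probability in the last display is therefore $1-o(1)$.

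**Part 3.** Replace $w(S)$ by $t^{|S|}w(S)$, where $0<t\le1$, to define $Z(t)$ and $\nu_t$. The proof of part 2 applies uniformly in $t$. Therefore
$$\frac{d}{dt}\log Z(t)=\frac1t\sum_i\nu_t(i\in S)=(1+o(1))\sum_i\lambda_i .$$
Integrate, using $Z(0)=1$. ∎

## V. The graph selects a single phase

The log-odds of the neighborhoods of $\pm X$ against those of $\pm\mathbf 1_n$ are
$$\Delta=H_G(X)-H_G(\mathbf 1_n)+\log Z_X-\log Z_{\mathbf 1}.$$
Define the polarized event and the consensus event by
$$\mathcal P=\{\text{typical},\ \Delta\ge n^{1/4}\},\qquad \mathcal C=\{\text{typical},\ \Delta\le-n^{1/4}\}.$$
Both depend only on $(X,G)$ and are invariant under relabeling the vertices. We say that an event $\mathcal E$ holds *w.h.p. on $\mathcal C$* if $P(\mathcal C\setminus\mathcal E)\to0$, and likewise for $\mathcal P$.

Take $\tau=X$ on $\mathcal P$ and $\tau=\mathbf 1_n$ on $\mathcal C$. Let $S$ be the set on which a sample differs from the nearer of $\pm\tau$. By Proposition 1, the law of $S$ is within $O(e^{-n^{1/4}})$ of $\nu_\tau$ in total variation. Since $w_\tau(U)\ge n^{-C}$ for $|U|\le2$, we obtain
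$$P_{\sigma|G}(i\in S)=(1+o(1))\lambda_i^\tau,\qquad P_{\sigma|G}(i,j\in S)=(1+o(1))\lambda_i^\tau\lambda_j^\tau e^{4\beta A_{ij}\tau_i\tau_j}.\tag{7}$$

**Proposition 2.** *For fixed $\alpha<b\beta$, $P(\mathcal C)\to1$. In each setting of Theorem 1, $P(\mathcal P\cup\mathcal C)\to1$, and $P(\mathcal P)$ tends to the limit claimed for part 2 of that theorem.*

*Proof.* The number $e_\times$ of edges between the communities is $\operatorname{Binom}(n^2/4,bL/n)$. Hence
$$H_G(X)-H_G(\mathbf 1_n)=\frac{\eta n^2}2-2\beta'e_\times=\frac{(\alpha-b\beta)nL}2+\beta\sqrt{bnL}\,\xi_n+O(L^2),$$
where $\xi_n$ converges in law to a standard normal. Since $0\le\log Z_\tau\le n$, the first claim follows.

In the settings of Theorem 1, $\lambda_i^{\mathbf 1}=(1+o(1))e^{-2\beta(D_i-bL)}$. For fixed $s>0$, the binomial moment generating functions give
$$Ee^{-2sM_i}=(1+o(1))n^{g(s)-1},\qquad Ee^{-2s(D_i-bL)}=(1+o(1))n^{h(s)-1},\tag{8}$$
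where
$$h(s)=g(s)-b(\sinh2s-2s)<g(s).$$

Suppose $\beta\ge\beta_c$. By (3), both $M_i$ and $D_i-bL$ are positive, so replacing $\beta$ by $\beta_c$ increases both exponentials. Proposition 1, (8) and Markov's inequality then give $\log Z_\tau=O_P(\sqrt n)$ for both $\tau$. Thus
$$\Delta=\beta\sqrt{bnL}\,(t+\xi_n+o_P(1)).$$

Suppose $\beta<\beta_c$. Lemma 4 gives $\log Z_X=(1+o_P(1))n^{g(\beta)}$, while (8) gives $\log Z_{\mathbf 1}=O_P(n^{h(\beta)})$. Since $g(\beta)>1/2$,
$$\Delta=(t+1+o_P(1))\,n^{g(\beta)}.$$
The line $\alpha=b\beta$ is the case $t=0$ of these two formulas. ∎

## VI. The threshold is $m^*$ when the graph selects polarization

The arguments in this section are those of [Ye20]. Estimate (7) makes them available without the assumption $\alpha>b\beta$.

**Proposition 3.** *If $m\ge m^*$, a majority vote recovers $\pm X$ w.h.p. on $\mathcal P$. If $\lfloor\frac{m+1}2\rfloor\beta<\beta^*$, every estimator fails w.h.p. on $\mathcal P$.*

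*Proof.* Keep $m^*$ samples, negate those with negative inner product with the first, and vote at each vertex. Let $S_1,S_2,\dots$ be their sets of flipped spins. These have size $o(n)$ w.h.p. on $\mathcal P$, so the alignment succeeds.

An error at $i$ then requires $i$ to lie in $u=(m^*+1)/2$ of the sets. We have $u\beta>\beta^*$, so $s=\min(u\beta,\beta_0)$ satisfies $g(s)<0$. By (3), (7) and (8), the probability that $\mathcal P$ holds and such an $i$ exists is $O(n^{g(s)})=o(1)$.

For the converse, let $u=\lfloor(m+1)/2\rfloor$. Let $K_+$ count the $i\in V_+$ that lie in $S_t$ exactly for $t\le u$. Let $K_-$ count the $i\in V_-$ that lie in $S_t$ exactly for $t>u$. By (7) and Lemma 4, their means given $(X,G)$ are, w.h.p. on $\mathcal P$, of orders $n^{g(u\beta)}$ and $n^{g((m-u)\beta)}$. Both exponents are positive.

By (7), the events for two nonadjacent vertices are independent up to a factor $1+o(1)$. A count with conditional mean $\mu$ therefore has conditional variance $O(L\mu)+o(\mu^2)$. So $K_\pm\ge n^c$ w.h.p. on $\mathcal P$.

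All the counted vertices have the same spin in each sample. Transposing one from $V_+$ with one from $V_-$ fixes the data, and hence preserves the posterior law of $X$. The true $X$ thus has posterior probability at most $n^{-c}$. For any estimator, the probability that this holds and $\hat X=\pm X$ is at most $2n^{-c}$. ∎

## VII. Visible edges suffice when the graph selects consensus

Throughout this section, assume
$$T\ge2dL-\sqrt{2dL\log L}-O(\sqrt L).$$
This holds whenever our theorems use Algorithm 1, and it implies $m\ge n^c$.

**Proposition 4.** *W.h.p. on $\mathcal C$, the edges of $\hat G$ are exactly the visible edges, and $W=\{i:D_i\le T'/2\}$.*

*Proof.* Given $G$, the counts $N_i$ and $N_{ij}$ are binomial, with means given by (7). Each Chernoff bound below fails with probability at most $e^{-cL^2}$.

If $m\Lambda(D_i)\ge L^2$, then $N_i$ is within a factor $e^{\beta/2}$ of $m\Lambda(D_i)$, so $\hat D_i=D_i$. Otherwise $N_i\le3L^2$, so $m\Lambda(\hat D_i)=O(L^2)$. In both cases $\Lambda(D_i)$ and $\Lambda(\hat D_i)$ are at most $n^{-c}$.

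By (1), a vertex $i$ of the second kind has $D_i+D_j>T$ and $\hat D_i+\hat D_j>T$ for all $j$, including $j=i$. So true and estimated degrees give the same result in every degree comparison made by the algorithm.

Finally, $D_i+D_j\le T'$ implies $m\Lambda(D_i)\Lambda(D_j)\ge L^2$. Then $N_{ij}$ is within a factor $e^\beta$ of $e^{4\beta A_{ij}}m\Lambda(D_i)\Lambda(D_j)$, and the test returns $A_{ij}$. ∎

Let $\Pi$ be Poisson with mean $dL$, and define
$$\pi(\ell)=P(1+\Pi\le\ell),\qquad M_i(\ell)=\sum_{j\in\mathcal N_i:\,D_j\le\ell}X_iX_j .$$

**Proposition 5.** *W.h.p. on $\mathcal C$, Step 2 mislabels at most $2n/L^2$ vertices of $W$, up to a global sign. If $T\ge(2d+c)L$, it mislabels none.*

*Proof.* Let $\pi_0=\pi(T'/2)$. By (12), $\pi_0\ge L^{-1/4-o(1)}$, so $L\pi_0^2\to\infty$. The number of vertices with $D_i\le T'/2$ has mean at least $(1-o(1))n\pi_0$ by Lemma 2, and variance $O(nL)$ by (13). Thus $|W|\ge n\pi_0/2$ w.h.p. on $\mathcal C$.

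Let $B=\{i:M_i(T'/2)\le\delta L\pi_0/2\}$. Lemma 3 and Markov's inequality give $|B|\le n/L^2$ w.h.p. If $T\ge(2d+c)L$, the last claim of Lemma 1 gives $M_i(T'/2)\ge\delta L-O(1)$ for all $i$, so $B=\emptyset$.

By (2), the matrix in Step 2 is within $O(\sqrt L)$ in norm of $\frac{(a-b)L}{2n}X_WX_W^{\mathsf T}$. This holds even though $W$ depends on $G$, because passing to a submatrix does not increase the norm. By the Davis–Kahan inequality, the unit top eigenvector is within $O(n/(\sqrt L|W|))$ of $\pm X_W/\sqrt{|W|}$. Its signs therefore make $O(n/(L\pi_0))=o(n\pi_0)$ errors.

Suppose the current error set $F$ has size $o(n\pi_0)$. A vertex $i\in W\setminus B$ can be wrong after the next round only if it has at least $\delta L\pi_0/4$ neighbors in $F$. In that case
$$\big((A-E[A|X])\mathbf 1_F\big)_i\ge\delta L\pi_0/4-aL|F|/n\ge\delta L\pi_0/8 .$$
By (2), at most $C|F|/(L\pi_0^2)\le|F|/4$ vertices satisfy this. So the next error set has size at most $|B|+|F|/4$, which is again $o(n\pi_0)$. After $\lceil L\rceil$ rounds the number of errors is at most $\frac43|B|+o(1)$. Being an integer, it is at most $2|B|$. ∎

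Step 3 labels $i\notin W$ correctly whenever $M_i(T'-D_i)>0$ and no neighbor of $i$ in $W$ is mislabeled. We now apply this in each regime.

**Proposition 6.** *If $m\ge m_+$, Algorithm 1 returns $\pm X$ w.h.p. on $\mathcal C$.*

*Proof.* Step 2 makes no errors, so it suffices to show that $M_i(T'-D_i)>0$ for all $i$. Put $\omega=\sqrt{dL\log L}$ and $y_i=x_1L-D_i$. By (3), $y_i\ge-\log L$. Also
$$T'-D_i\ge dL-(1-\varepsilon)\omega-L^{1/4}+y_i .$$
Let $\varepsilon_0$ be a small constant, and split the vertices into three classes.

If $y_i\le2\omega$, then (12) gives $\pi(T'-D_i)\ge L^{-(1-\varepsilon)^2/2-o(1)}\ge L^{-1/2+\varepsilon/3}$. By (10) and Lemma 3, the expected number of such vertices that satisfy (3) and fail is at most
$$e^{2\theta\omega}\big(e^{-c_1L^{1/2+\varepsilon/3}}+O(L^3/n)\big)=o(1).$$

If $2\omega<y_i\le\varepsilon_0L$, then $\pi(T'-D_i)\ge1/2$. The corresponding bound is $n^{\theta\varepsilon_0}(n^{-c_1/2}+O(L^3/n))$, which is $o(1)$ for small $\varepsilon_0$.

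If $y_i>\varepsilon_0L$, then $T'-D_i\ge(d+\varepsilon_0/2)L$. Lemma 1 gives $M_i(T'-D_i)\ge\delta L-O(1)$ for all such $i$, w.h.p. ∎

*Upper bounds in Theorem 3.* Fix a small $\zeta>0$. In part 1,
$$T=2dL+\big(z-\sqrt{2\log L}+o(1)\big)\sqrt{dL}.$$
By Proposition 5, only $O(n/L)$ vertices are mislabeled in Step 2 or adjacent to such a vertex.

If $D_i\le dL+(z-\zeta)\sqrt{dL}$, then (12) gives $L\pi(T'-D_i)\to\infty$. By Lemma 3, all but $o_P(n)$ of these vertices are labeled correctly.

If $D_i\ge dL+(z+\zeta)\sqrt{dL}$, then $L\pi(T'-D_i)\to0$. By Lemma 2, all but $o_P(n)$ of these vertices have no visible edge and are labeled by a fair coin.

By the central limit theorem and (13), the two classes contain fractions $\Phi(z-\zeta)+o_P(1)$ and $1-\Phi(z+\zeta)+o_P(1)$ of the vertices. Letting $\zeta\to0$ proves the bound.

In part 2, $T=(d+x+o(1))L$ and Step 2 makes no errors. By Lemma 1, every vertex with $D_i\le(x-\zeta)L$ is labeled correctly. By (10), the expected number of other vertices is at most $n^{1-I(x-\zeta)}$. Let $\zeta\to0$. ∎

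*Recovery of the graph in Theorem 2.* If $m\ge n^{\gamma_G+\varepsilon}$, then $T'-2\ge2xL$ for some fixed $x>x_{1/2}$. Given $A_{ij}=1$, the variable $D_i+D_j-2$ is a sum of independent Bernoulli variables with mean at most $2dL$. By the Chernoff bound, the expected number of invisible edges is at most $anL\cdot n^{-2I(x)}=o(1)$. Propositions 2 and 4 give $\hat G=G$ w.h.p. ∎

## VIII. Vertices without visible edges cannot be classified

The samples may determine the degree of a vertex exactly, so the converse must compare graphs with the same degrees. We do this by exchanging two vertices of equal degree.

**Proposition 7.** *Let the integer $k=\Theta(L)$ and the number $\ell$ satisfy $k+\ell\ge T+L^{1/4}$. Put*
$$\Gamma=\{u:D_u=k,\ D_j\ge\ell\text{ for all }j\in\mathcal N_u\},$$
$$\rho=P(1+\Pi\ge\ell)^k,\qquad \mu=n\rho\,P(\Pi=k).$$
*Suppose that $\rho\ge n^{-1/4}$ and $\mu\to\infty$. Then $E\big||\Gamma|-\mu\big|=o(\mu)$, and for every estimator,*
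$$E\Big[\mathbf 1_{\mathcal C}\Big|\sum_{u\in\Gamma}X_u\hat X_u\Big|\Big]=o(\mu).$$

*Proof.* **The size of $\Gamma$.** Condition on $X$, and write $q_k=P(\Pi=k)$. Note that $q_{k-1}=O(q_k)$. Conditioning on $A_{uv}$ and using Lemma 2(a) gives $P(D_u=D_v=k)=(1+o(1))q_k^2$. The probability that, in addition, $u$ and $v$ are adjacent or share a neighbor is $O(L^2/n)q_k^2$, by a union bound over the shared neighbor.

Since $\rho^2\gg L^3/n$, Lemma 2(b) now gives
$$P(u\in\Gamma)=(1+o(1))\mu/n,\qquad P(u,v\in\Gamma)=(1+o(1))(\mu/n)^2.$$
Hence $|\Gamma\cap V_\pm|/\mu\to1/2$ in mean square. Let $\mathcal E$ be the part of $\mathcal C$ on which both ratios are within $\varepsilon_n$ of $1/2$. Here $\varepsilon_n\to0$ slowly enough that $P(\mathcal C\setminus\mathcal E)\to0$.

**Most exchanges preserve the likelihood.** Let $\phi_{uv}$ exchange $u$ and $v$ in both $X$ and $G$, leaving the samples unchanged. Write $G'$ for the new graph. The prior is invariant under this map, $Z_{G'}=Z_G$, and
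$$H_G(\sigma)-H_{G'}(\sigma)=\beta'(\sigma_u-\sigma_v)\sum_{j\ne u,v}(A_{uj}-A_{vj})\sigma_j .$$
If $D_u=D_v$, this difference is zero unless the minority contains one of $u,v$ and also a vertex of $(\mathcal N_u\cup\mathcal N_v)\setminus\{u,v\}$.

Let $\mathcal B_{uv}$ be the event that $u,v\in\Gamma$ and the samples have exactly the same likelihood under $G$ and $G'$. For $(X,G)\in\mathcal C$ and $u,v\in\Gamma$, equations (7) and (1) give
$$P(\mathcal B_{uv}^c\mid X,G)\le CLm\Lambda(k)\Lambda(\ell)\le CLe^{-2\beta L^{1/4}}=o(1).\tag{9}$$

**The exchangeable pair.** We may assume that $\hat X$ is deterministic. Put
$$Y=\sum_{u\in\Gamma}X_u\hat X_u,\qquad \xi_{uv}=(X_u-X_v)(\hat X_u-\hat X_v).$$
The map $\phi_{uv}$ is a probability-preserving involution of $\mathcal E\cap\mathcal B_{uv}$. It fixes $\Gamma$ and $\hat X$, and sends $Y$ to $Y-\xi_{uv}$. So $Y^2$ and $(Y-\xi_{uv})^2$ have the same expectation on this event. Expanding and summing over ordered pairs gives
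$$E\Big[\mathbf 1_{\mathcal E}Y\sum_{u,v}\mathbf 1_{\mathcal B_{uv}}\xi_{uv}\Big]=\frac12E\Big[\mathbf 1_{\mathcal E}\sum_{u,v}\mathbf 1_{\mathcal B_{uv}}\xi_{uv}^2\Big]=O(\mu^2).$$
By (9), extending the sum on the left to all $u,v\in\Gamma$ changes that side by $o(\mu^3)$. On $\mathcal E$,
$$\sum_{u,v\in\Gamma}\xi_{uv}=2|\Gamma|Y-2\sum_{u\in\Gamma}X_u\sum_{v\in\Gamma}\hat X_v=2\mu Y+o(\mu^2).$$
Therefore $E[\mathbf 1_{\mathcal E}Y^2]=o(\mu^2)$. Finally, $E[\mathbf 1_{\mathcal C\setminus\mathcal E}|\Gamma|]=o(\mu)$ by the Cauchy–Schwarz inequality. ∎

**Proposition 8.** *If $m\le m_-$, every estimator fails to return $\pm X$ w.h.p. on $\mathcal C$.*

*Proof.* Take $k=\lfloor x_1L-\sqrt L\rfloor$ and $\ell=dL-(1+\varepsilon/2)\sqrt{dL\log L}$. Then $k+\ell\ge T+L^{1/4}$. By (11), $nq_k=e^{(\theta+o(1))\sqrt L}$, where $\theta=I'(x_1)>0$. By (12), $P(1+\Pi<\ell)\le L^{-1/2-\varepsilon/2}$, so $\rho\ge e^{-o(\sqrt L)}$.

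Thus $\mu\to\infty$ and Proposition 7 applies. Success would force $|Y|=|\Gamma|$, which that proposition excludes w.h.p. on $\mathcal C$. ∎

*Proof of Theorem 1 and of part 1 of Theorem 2.* Run Algorithm 1 if the first sample has $|\sum_i\sigma_i|>n/2$, and run the majority vote otherwise. This rule makes the right choice w.h.p. on each of $\mathcal C$ and $\mathcal P$. The claims now follow from Propositions 2, 3, 6 and 8. ∎

*Lower bounds in Theorem 3.* Fix a small $\zeta>0$. For part 1, take $\ell=dL-(\sqrt{2\log L}+\zeta)\sqrt{dL}$, and let $k$ range over the integers with
$$z+2\zeta\le\frac{k-dL}{\sqrt{dL}}\le\frac1\zeta .$$
By (12), $\rho\to1$. Proposition 7 applies to every sequence of such $k$, so its estimates are uniform in $k$.

The corresponding sets $\Gamma$ are disjoint. Together they contain a fraction $\Phi(1/\zeta)-\Phi(z+2\zeta)+o_P(1)$ of the vertices and contribute $o_P(n)$ to $\langle X,\hat X\rangle$. Letting $\zeta\to0$ gives $|\langle X,\hat X\rangle|\le(\Phi(z)+o_P(1))n$, which is the claim.

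For part 2, take $k=\lceil(x+2\zeta)L\rceil$ and $\ell=(d-\zeta)L$, where $x+2\zeta<x_1$. Then $\rho\to1$ and $\mu=n^{1-I(x+2\zeta)+o(1)}$. By Proposition 7, $\hat X$ disagrees with each of $X$ and $-X$ on $(\frac12+o_P(1))\mu$ vertices of $\Gamma$. Let $\zeta\to0$. ∎

*Converse for the graph in Theorem 2.* Let $m\le n^{\gamma_G-\varepsilon}$. By (1), there is a fixed $x\in(d,x_{1/2})$ with $m\Lambda(xL)^2\to0$. Condition on $X$ and fix $Q\subseteq V_+$ of size $\lfloor n/L\rfloor$.

The numbers of edges from the vertices of $Q$ to $Q^c$ are independent, with mean $dL-O(1)$. By Stirling's formula, each is at least $xL$ with probability $n^{-I(x)-o(1)}$. So w.h.p. at least $n^{1/2+\zeta}$ vertices of $Q$ reach this level, for some $\zeta>0$. The edges inside $Q$ are independent of these counts, and w.h.p. at least $n^{2\zeta}$ of them join two such vertices.

Fix $K$. Since degrees are $O(L)$, we can greedily select an induced matching $u_0v_0,\dots,u_Kv_K$ from these edges. For $1\le j\le K$, form $G_j$ by replacing $u_0v_0,u_jv_j$ with $u_0v_j,u_jv_0$. The graphs $G_j$ are distinct, $P(G_j|X)=P(G|X)$, and
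$$H_{G_j}(\sigma)-H_G(\sigma)=-\beta'(\sigma_{u_0}-\sigma_{u_j})(\sigma_{v_0}-\sigma_{v_j}).$$
This difference is bounded, and it is zero unless two of the four vertices are in the minority. By (7), that has probability $O(\Lambda(xL)^2)=o(1/m)$. Consequently $Z_{G_j}/Z_G=1+o(1/m)$, and w.h.p. the likelihood ratio of the samples is $(Z_G/Z_{G_j})^m=1+o(1)$ for every $j$.

Thus w.h.p. the true graph has posterior probability at most $2/K$, given $X$ and the samples. Any estimator succeeds with probability at most $2/K+o(1)$, and $K$ is arbitrary. ∎

## IX. Future directions

Theorem 1 leaves open the equality $\lfloor\frac{m+1}2\rfloor\beta=\beta^*$ and the point $t=-1$ of the second window. We have not determined the shape of the transition between $m_-$ and $m_+$. Algorithm 1 uses the parameters of the model, and it would be useful to remove this dependence. With more than two communities, states that merge only some of the communities may compete on the critical line, and the success probability may then have several plateaus.

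## Appendix: Auxiliary lemmas on the random graph

We condition on $X$ throughout. Let $\theta=\log(x_1/d)$. Since $ED_i\le dL$, the Chernoff bound gives
$$P(D_i\ge xL)\le n^{-I(x)}\quad(x\ge d),\qquad nP(D_i\ge x_1L-y)\le e^{\theta y}\quad(y\in\mathbb R).\tag{10}$$
For $\Pi$ Poisson with mean $dL$ and $k=\Theta(L)$, Stirling's formula gives
$$P(\Pi=k)=\Theta(L^{-1/2})\,n^{-I(k/L)}.\tag{11}$$
The Chernoff bound and Cramér's moderate deviation theorem give
$$P(\Pi\le dL-y\sqrt{dL})\ \begin{cases}\le e^{-y^2/2},&y\ge0,\\ =(1+o(1))\Phi(-y),&|y|=O(\sqrt{\log L}).\end{cases}\tag{12}$$
Finally, let $f_i$ and $f_j$ be functions of the edges at $i$ and at $j$ respectively, where $i\neq j$. They are independent given $A_{ij}$, so
$$|\operatorname{Cov}(f_i,f_j)|\le\frac{aL}n\prod_{v\in\{i,j\}}\big|E[f_v|A_{ij}=1]-E[f_v|A_{ij}=0]\big|.\tag{13}$$

**Lemma 1.** *For suitable $C,\delta>0$, the pair $(X,G)$ is typical w.h.p. Moreover, for every fixed $\zeta>0$ there is a constant $K$ such that w.h.p. no vertex has $K$ neighbors of degree above $(d+\zeta)L$.*

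*Proof.* The statement that (2) holds w.h.p. is a case of [LR15, Theorem 5.2] and [HWX16, Theorem 5]. The upper bound on degrees follows from (10) with $y=-\log L$.

By (8) with $s=\beta_0$, the expected number of vertices with $M_i<\delta L$ or $D_i-bL<\delta L$ is $O(n^{g(\beta_0)+2\beta_0\delta})$. This is $o(1)$ for small $\delta$.

For the last claim, take a union bound over a vertex and $K$ of its neighbors. The edges from these neighbors to the remaining vertices are independent. The resulting bound is $n(aL)^Kn^{-K(I(d+\zeta)-o(1))}$, which is $o(1)$ for large $K$. ∎

**Lemma 2.** *(a) Uniformly for $k\le CL$, we have $P(D_i=k)=(1+o(1))P(\Pi=k)$. This remains true if a bounded number of potential neighbors are excluded from the count.*

*(b) Condition on the neighborhoods of one or two vertices. Assume that these have size at most $CL$ and, for two vertices, that the closed neighborhoods are disjoint. Then the joint law of the degrees of the neighbors is within $O(L^3/n)$ in total variation of that of independent copies of $1+\Pi$.*

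*Proof.* (a) For $j\le CL$, the mass of $\operatorname{Binom}(n/2-O(1),aL/n)$ at $j$ is $1+O(L^2/n)$ times that of $\operatorname{Poisson}(aL/2)$. The same holds with $b$ in place of $a$. Convolve the two.

(b) With probability $1-O(L^3/n)$, no two of the neighbors are adjacent. Their numbers of edges to the remaining vertices are independent Bernoulli sums with mean $dL-O(L^2/n)$. By Le Cam's inequality, each is within $O(L^2/n)$ of $\Pi$ in total variation. ∎

**Lemma 3.** *There is a constant $c_1>0$ such that, whenever $\mathcal N_i$ satisfies (3), for every $\ell$,*
$$P\big(M_i(\ell)\le\delta L\pi(\ell)/2\ \big|\ \mathcal N_i\big)\le e^{-c_1L\pi(\ell)}+O(L^3/n).$$

*Proof.* By Lemma 2(b), at a cost of $O(L^3/n)$ we may replace the indicators $\mathbf 1[D_j\le\ell]$ by independent Bernoulli variables with mean $\pi(\ell)$. The sum then has mean $M_i\pi(\ell)\ge\delta L\pi(\ell)$ and variance $O(L\pi(\ell))$. Apply Bernstein's inequality. ∎

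The last lemma is a version of a concentration result in [Ye20]. We give a short proof.

**Lemma 4.** *For fixed $0\le s<\beta^*$,*
$$\sum_{i\in V_\pm}e^{-2sM_i}=\big(\tfrac12+o_P(1)\big)n^{g(s)}.$$

*Proof.* Put $f_i=\min(1,e^{-2sM_i})$, which equals $e^{-2sM_i}$ for typical pairs. Under the law tilted by $e^{-2sM_i}$, the margin $M_i$ has variance $O(L)$ and mean $(ae^{-2s}-be^{2s}+o(1))L/2$. This mean is at least $cL$, because $s<\beta_0$. So $M_i>0$ with tilted probability $1-o(1)$, and (8) gives $Ef_i=(1+o(1))n^{g(s)-1}$.

Changing one edge changes $f_i$ by a bounded factor. By (13), $|\operatorname{Cov}(f_i,f_j)|=O(L/n)(Ef_i)^2$. Also $\operatorname{Var}f_i\le Ef_i$. Since $g(s)>0$, Chebyshev's inequality completes the proof. ∎
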